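\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
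\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Optimal $L^1$--$L^2$ Bound for Rare Decreasing Events\\ on the Poisson Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a decreasing event of probability $p=e^{-L}$ for a Poisson process. Let $R(A)$ be the probability that $A$ holds both initially and after the Ornstein--Uhlenbeck dynamics has run for an independent unit exponential time. In their study of superconcentration, Bhattacharjee and O'Clarey prove $R(A)\le 8p/(4+L)$, and restricted hypercontractivity gives $R(A)\le 4p/L$. We determine how far these bounds can be improved as $p\to0$. The supremum of $R(A)$, over all intensity measures and all decreasing events of probability $p$, is
\[
\frac{p}{L-\frac12\log(4\pi L)+\frac52+o(1)}.
\]
Void events attain the first term of this expansion but not the second. Moderate lower deviations of a single Poisson count attain all three. As applications, we find the asymptotically optimal superconcentration constant for functionals whose add-one costs are indicators of rare decreasing events, and we show that the bound is attained in dense random geometric graphs by the vertices whose degree lies below a suitable growing threshold.
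\end{abstract}

\section{Introduction}\label{sec:intro}

The Poincar\'e inequality controls the variance of a random quantity by the size of its gradient. In many models it overshoots by an unbounded factor, which Chatterjee \cite{Cha} named \emph{superconcentration}. The most widely used way of detecting this is Talagrand's $L^1$--$L^2$ inequality \cite{Tal,CL}, which gains a logarithm when the partial derivatives are concentrated on rare events.

Talagrand's inequality is usually derived from hypercontractivity, which fails on the Poisson space. Nourdin, Peccati and Yang \cite{NPY} showed that hypercontractivity does hold for non-negative decreasing functionals, and deduced an $L^1$--$L^2$ inequality under monotonicity assumptions. Recently, Bhattacharjee and O'Clarey \cite{BO} developed a framework for superconcentration and chaos of Poisson functionals. One of its tools is an $L^1$--$L^2$ bound for decreasing events, which limits how long a random set of points can survive a birth--death perturbation. The purpose of this paper is to find the best possible form of that bound for rare events.

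Let $\eta$ be a Poisson process on a measurable space $\X$ with $\sigma$-finite intensity measure $\lambda$, and write $D_xF(\eta)=F(\eta+\delta_x)-F(\eta)$. For $t\ge0$, form $\eta^t$ by retaining each point of $\eta$ independently with probability $e^{-t}$ and adding an independent Poisson process of intensity $(1-e^{-t})\lambda$. The Ornstein--Uhlenbeck semigroup is $P_tF(\eta)=\E[F(\eta^t)\mid\eta]$. If $F$ and $DF$ are square-integrable, then by \cite[Theorem 20.2]{LP},
\begin{equation}\label{eq:var}
\Var(F)=\int_0^\infty e^{-t}\int_\X\E[D_xF(\eta)D_xF(\eta^t)]\,\lambda(\dd x)\,\dd t .
\end{equation}
When $D_xF$ is an indicator, this leads to the following quantity.

\begin{definition}
A measurable set $A$ of configurations is a \emph{decreasing event} if $D_x\one_A(\eta)\le0$ almost surely, for $\lambda$-almost every $x$. For any event $A$, put
\[
R(A)=\int_0^\infty e^{-t}\,\P(\eta\in A,\ \eta^t\in A)\,\dd t .
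\]
For $p\in(0,1)$, let $\Phi(p)$ be the supremum of $R(A)$ over all $(\X,\lambda)$ and all decreasing events with $\P(\eta\in A)=p$.
\end{definition}

Write $L=\log(1/p)$. The Poincar\'e inequality corresponds to the trivial bound $\Phi(p)\le p$, and \cite[Corollary 2.7]{BO} gives $\Phi(p)\le 8p/(4+L)$. The best earlier bound that we know is $\Phi(p)\le(4+o(1))p/L$, which follows from \cite[Theorem 1.4]{NPY}; see Lemma \ref{lem:basic} below.\footnote{In the arXiv version of \cite{NPY}, the $L^1$--$L^2$ inequality (1.12) is displayed with the constant $1/2$ and applied, in (1.13), with the constant $2$. The latter corresponds to $4p/(2+L)$. The former cannot hold, as $F=\eta(B)$ with $0<\lambda(B)<\infty$ shows.} In the other direction, a \emph{void event} $A=\{\eta(B)=0\}$ with $\lambda(B)=L$ has $\P(\eta\in A,\eta^t\in A)=p^{2-e^{-t}}$, so that
\begin{equation}\label{eq:void}
R(A)=\frac{p(1-p)}{L}.
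\end{equation}
This is the case of isolated vertices in \cite{BO}, and one might expect it to be extremal. We show that, as $p\to0$, it is extremal to first order and not to second order.

Two related problems have been studied in other spaces. In Gaussian space, Borell \cite{Bor} proved that half-spaces maximise noise stability at every noise level; see \cite{Eld,MN} for other proofs. On the discrete cube, Samorodnitsky \cite{Sam} proved that subcubes maximise the mean time until a random walk \emph{first leaves} a set, whereas $R(A)$ also counts all later returns. Falik and Samorodnitsky \cite{FS} conjectured that, on the cube, influence inequalities have better constants for Boolean functions than the logarithmic Sobolev inequality provides. Remark \ref{rem:hyp} describes a gap of this kind on the Poisson space.

\medskip
\noindent\textbf{Notation.} The letter $C$ denotes a finite constant that may change from line to line. Neither $C$ nor the constants in $\mathcal O(\cdot)$ depend on $\X$, $\lambda$ or $A$. We write $u\wedge w=\min(u,w)$ and $u_+=\max(u,0)$, and set
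\[
\gamma(\ell)=\tfrac12\log(4\pi\ell)-\tfrac52,\qquad \Lambda(p)=L-\gamma(L).
\]

\section{Main results}\label{sec:main}

\subsection{The optimal bound}

\begin{theorem}\label{thm:main}
As $p=e^{-L}\to0$,
\[
\frac{p}{\Phi(p)}=L-\frac12\log(4\pi L)+\frac52+o(1).
\]
\end{theorem}

Thus the leading constant $8$ in \cite{BO} can be lowered to $1$, but the bound $R(A)\le p/(L-c)$ fails for every constant $c$ once $p$ is small enough. In the format of \cite{BO}, the theorem reads as follows.

\begin{corollary}\label{cor:main}
For every $\delta>0$ there is $p_0>0$ with the following property. Let $g(x,\eta)$ be measurable and $\{0,1\}$-valued, with $D_yg(x,\eta)\le0$ and $q(x):=\E g(x,\eta)\le p_0$ for almost all $x,y$. Then
\[
\int_0^\infty e^{-t}\int_\X\E[g(x,\eta)g(x,\eta^t)]\,\lambda(\dd x)\,\dd t\le\int_{\{q>0\}}\frac{q(x)}{\Lambda(q(x))-\delta}\,\lambda(\dd x).
\]
No $p_0>0$ has this property if $-\delta$ is replaced by $+\delta$.
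\end{corollary}

Monotonicity cannot be dropped: the increasing event $\{\eta(B)\ge1\}$ has $R(A)\sim p/2$ as $\lambda(B)\to0$.

\subsection{Asymptotically extremal events}

Let $(N,N_\rho)$ be a standard Gaussian pair with correlation $\rho$. Define $h$ by $\P(N\le-h)=p$, and put
\[
\Phi_G(p)=\int_0^1\P(N\le-h,\ N_\rho\le-h)\,\dd\rho .
\]

\begin{prop}\label{prop:example}
Fix $p\in(0,1)$. Let $A=\{\eta(B)<k\}$, where $m=\lambda(B)\to\infty$ and $k$ varies so that $\P(\eta\in A)\to p$. Then $R(A)\to\Phi_G(p)$. Moreover, $\Phi(p)\ge\Phi_G(p)$ for all $p$, and
\[
p/\Phi_G(p)=\Lambda(p)+o(1)\qquad\text{as }p\to0 .
\]
\end{prop}

\begin{remark}
Borell's inequality does not hold for decreasing Poisson events. For each fixed $p$, the probability that a void event holds at times $0$ and $t$ is $p-\mathcal O(t)$, while a half-space loses a term of order $\sqrt t$. The integrated inequality $\Phi\le\Phi_G$ also fails in general: at $p=1/2$, formula \eqref{eq:void} gives $0.360\ldots$, whereas $\Phi_G(1/2)=\frac12-\frac1{2\pi}=0.340\ldots$. We do not know whether $\Phi(p)=\Phi_G(p)$ for all sufficiently small $p$.
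\end{remark}

\begin{remark}\label{rem:hyp}
Hypercontractivity yields estimates of the form $\P(\eta\in A,\eta^t\in A)\le p^{c(t)}$. The Gaussian limit behind Proposition \ref{prop:example} forces $c(t)\le2/(1+e^{-t})$, and $\int_0^1p^{2/(1+\rho)}\dd\rho\sim2p/L$. So no estimate of this form can give even the first term of Theorem \ref{thm:main}.
\end{remark}

\subsection{Method of proof}

We reveal the points of $\eta$ gradually and follow the conditional probability of $A$, as Eldan \cite{Eld} does in Gaussian space. Conditioned on $A$, the revealed points form the Poisson--F\"ollmer process \cite{BDM,KL}. The martingale property of its intensity and its entropy formula are known; see \cite{ALS}.

The proof compares two estimates involving the \emph{deficit} $\Delta$, which measures how far $\eta$ conditioned on $A$ is from a Poisson process. If $\Delta$ is small, a function of two independent copies of the martingale bounds $R(A)$ directly (Lemma \ref{lem:pair}). If $\Delta$ is large, the conditional probability moves slowly, and the bound for $A$ follows from the bound at later times (Lemma \ref{lem:drift}). When the two estimates are added, the terms linear in $\Delta$ cancel, as do the constants. This gives the theorem with $\mathcal O(1)$ in place of $o(1)$. A compactness argument then identifies the constant; it gives no rate for the $o(1)$. Functions of two conditional probabilities are also central in \cite{MN}, where the noise level is fixed and the function is different.

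Section \ref{sec:app} gives two applications, and Section \ref{sec:proofs} contains the proofs of the results above.

\section{Applications}\label{sec:app}

\subsection{The optimal superconcentration constant}

For $p\in(0,1)$, let $\eps(p)$ be the smallest number such that
\[
\Var(F)\le\eps(p)\,\E\int_\X(D_xF)^2\,\lambda(\dd x)
\]
for all $(\X,\lambda)$ and all $F$ satisfying the following conditions: $F$ and $DF$ are square-integrable, and almost everywhere $D_xF\in\{0,1\}$, $D_yD_xF\le0$ and $\P(D_xF=1)\le p$.

\begin{theorem}
As $p\to0$, we have $1/\eps(p)=\Lambda(p)+o(1)$.
\end{theorem}

\begin{proof}
The events $A_x=\{D_xF=1\}$ are decreasing, and $\Var(F)=\int R(A_x)\lambda(\dd x)$ by \eqref{eq:var}. Hence $\eps(p)\le\sup_{q\le p}\Phi(q)/q$. Since $\Lambda$ is decreasing near $0$, Theorem \ref{thm:main} gives $1/\eps(p)\ge\Lambda(p)-o(1)$.

Conversely, let $F=\eta(\X)\wedge k$, with $\lambda(\X)$ chosen so that $\P(\eta(\X)<k)=p$. Then $A_x=\{\eta(\X)<k\}$. Letting $k\to\infty$ in Proposition \ref{prop:example} gives $\eps(p)\ge\Phi_G(p)/p$.
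\end{proof}

\subsection{Low-degree vertices in random geometric graphs}

Let $\eta$ have intensity $s$ on the $d$-dimensional unit torus, and join points at distance at most $r_s<1/2$. Assume that the expected degree $m_s$ tends to infinity with $s$. Let $\cM^t$ be the set of vertices of $\eta^t$ with degree less than $k_s\ge1$, and put
\[
q_s=\P(\operatorname{Poisson}(m_s)<k_s),\qquad J_s=\frac{1}{\E|\cM^0|}\int_0^\infty\E|\cM^0\cap\cM^t|\,\dd t .
\]
For constant $k_s$, this is the quantity to which the $L^1$--$L^2$ bound is applied in \cite[Section 3.2]{BO}.

\begin{theorem}
If $q_s\to0$, then $1/J_s\ge\Lambda(q_s)-o(1)$. For isolated vertices, that is $k_s=1$, one has $1/J_s=\log(1/q_s)+o(1)$. If $k_s=\lfloor m_s-h_s\sqrt{m_s}\rfloor$ and $h_s\to\infty$ sufficiently slowly, then $q_s\to0$ and $1/J_s=\Lambda(q_s)+o(1)$.
\end{theorem}

\begin{proof}
Let $A$ be the event that a fixed ball of radius $r_s$ contains fewer than $k_s$ points. The Mecke formula \cite[Theorem 4.1]{LP} gives $\E|\cM^0\cap\cM^t|=se^{-t}\P(\eta\in A,\eta^t\in A)$, so $J_s=R(A)/q_s$. The first claim follows from Theorem \ref{thm:main} and the second from \eqref{eq:void}. For the third, apply Proposition \ref{prop:example} with each fixed $h$ and use a diagonal argument.
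\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Poisson space preliminaries}

A \emph{system} consists of rates $\lambda=(\lambda_1,\dots,\lambda_n)\in(0,\infty)^n$ and a finite non-empty set $A\subset\N_0^n$ that is closed under lowering coordinates. We regard $A$ as a decreasing event for the Poisson process on $\{1,\dots,n\}$, and write $\mathbf e_i$ for the unit vectors.

It suffices to prove the upper bound on $R(A)$ uniformly over systems. Indeed, let $A$ be any decreasing event. By martingale convergence, $\one_A$ is an $L^2$-limit of functions $f(\eta(B_1),\dots,\eta(B_n))$, where the $B_i$ are disjoint sets of finite positive measure and $f(z)$ is the conditional probability of $A$ given the counts $z$. Raising $z_i$ by one adds an independent point with law $\lambda(\cdot\cap B_i)/\lambda(B_i)$, so $f(z+\mathbf e_i)\le f(z)$. The sets $\{f>1/2\}$, intersected with large boxes, are therefore systems that approximate $A$ in probability. Finally,
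\begin{equation}\label{eq:cont}
|R(A)-R(A')|\le2\,\P(\eta\in A\triangle A').
\end{equation}

Fix a system. From now on $s\in[0,1]$ denotes time. Let $X_s$ be a vector of independent Poisson counting processes with rates $\lambda_i$, let $(\cF_s)$ be its filtration, and put $\Q=\P(\,\cdot\mid X_1\in A)$. For $\alpha\ge0$ and $y\in[0,1]$, define
\[
\Psi_\alpha(y)=\int_0^1(1-y/v)_+\,v^\alpha\,\dd v .
\]
This is convex in $y$ and decreasing in $\alpha$, and $\Psi_0(y)=1-y+y\log y\ge(1-y)^2/2$. We attach to the system the numbers
\begin{gather*}
p=\P(X_1\in A),\qquad L=\log(1/p),\qquad \cR=R(A)/p,\qquad y_i=\P(X_1+\mathbf e_i\in A)/p,\\
H^\alpha=\sum_i\lambda_i\Psi_\alpha(y_i),\qquad \Delta^\alpha=L-H^\alpha .
\end{gather*}
Since $A$ is decreasing, $y_i\in[0,1]$.

For $s<1$, the \emph{section} at time $s$ is the set $A_s=\{z\in\N_0^n:X_s+z\in A\}$ with rates $(1-s)\lambda$. It is a system whenever $X_s\in A$, which holds $\Q$-almost surely. \emph{A time subscript on a number attached to systems denotes its value for the section.} In particular, $p_s=\P(X_1\in A\mid\cF_s)$, and $Z_s=p_s/p$ is the density of $\Q$ on $\cF_s$. Under $\Q$ and given $\cF_s$, the process $(A_{s+(1-s)t})_t$ is the process of sections of $A_s$ under its own conditioned law. We call this the Markov property. Primes will denote independent copies under $\P$.

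If $s=e^{-t}$, then $\eta$ and $\eta^t$ are distributed as $X_s$ plus two independent copies of $X_1-X_s$. Hence
\begin{equation}\label{eq:R}
\P(\eta\in A,\eta^t\in A)=\E p_s^2=p\,\EQ p_s,\qquad \cR=\int_0^1\EQ p_s\,\dd s .
\end{equation}

Under $\P$, the martingale $p_s$ jumps to $y_{i,s}p_s$ at rate $\lambda_i$, and is absorbed at $0$. Let $f$ be continuous with $f(0)=0$, of class $C^2$ away from $0$, and with $uf''(u)$ bounded near $0$. The drift of $f(p_s)$ is $\sum_i\lambda_i[f(y_{i,s}p_s)-f(p_s)-(y_{i,s}-1)p_sf'(p_s)]$. By Taylor's formula,
\begin{equation}\label{eq:dynkin}
\frac{\dd}{\dd s}\E f(p_s)=\E\Big[p_s\sum_i\lambda_i\int_0^1(1-y_{i,s}/v)_+\;vp_sf''(vp_s)\,\dd v\Big].
\end{equation}
No integrability problems arise, since $A$ is finite and $p_s\in\{0\}\cup[e^{-\sum\lambda_i},1]$.

We also use restricted hypercontractivity \cite[Theorem 1.4]{NPY}: if $F\ge0$, $DF\le0$ and $q>1$, then $\|P_tF\|_{1+(q-1)e^t}\le\|F\|_q$.

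\begin{lemma}\label{lem:basic}
The following hold for every system.
\begin{enumerate}[(i)]
\item For each $\alpha\ge0$, the process $(\Delta^\alpha_s)_{s<1}$ is a non-negative $\Q$-supermartingale.
\item $\EQ\log Z_t\le tL$ for $t\le1$, and $\E Z_t^2\le e^{4Lt}$ for $t\le1/2$.
\item $\EQ p_{1-t}\le\E[Z_t\wedge Z_t']$ and $\EQ p_{1-t}\le e^{-Lt/4}$. In particular, $\cR\le4/L$ and
\begin{equation}\label{eq:tail}
\Q(L_{1-t}\le x)\le e^{x-Lt/4}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The process $p_sy_{i,s}=\P(X_1+\mathbf e_i\in A\mid\cF_s)$ is a $\P$-martingale that vanishes when $p_s$ does. So $y_{i,s}$ is a $\Q$-martingale, and $h_s^\alpha:=\sum_i\lambda_i\Psi_\alpha(y_{i,s})=H_s^\alpha/(1-s)$ is a $\Q$-submartingale. Taking $f(u)=u\log u$ in \eqref{eq:dynkin} gives
\begin{equation}\label{eq:entropy}
\EQ\log Z_s=\int_0^s\EQ h_u^0\,\dd u,
\end{equation}
which equals $L$ at $s=1$. Since $\EQ h_u^0\ge\EQ h_u^\alpha\ge H^\alpha$, we get $\Delta^\alpha\ge0$ and
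\[
\Delta^\alpha-\EQ\Delta_s^\alpha=\int_0^s\EQ h_u^0\,\dd u+(1-s)\EQ h_s^\alpha-H^\alpha\ge0 .
\]
Now apply the Markov property.

(ii) The first claim holds because the integrand in \eqref{eq:entropy} is non-decreasing. For $t\le1/2$, formula \eqref{eq:dynkin} and part (i) give
\[
\frac{\dd}{\dd t}\E Z_t^2=\E\Big[Z_t^2\sum_i\lambda_i(1-y_{i,t})^2\Big]\le4\E[Z_t^2H_t^0]\le4\E[Z_t^2(L-\log Z_t)]\le4L\,\E Z_t^2 .
\]
The last step uses $\E Z_t^2\log Z_t\ge\E Z_t\log Z_t\ge0$.

(iii) Let $W$ be an independent Poisson vector with mean $(1-t)\lambda$. Then $\E p_{1-t}^2=\P(X_t+W\in A,\,X_t'+W\in A)$. Conditioning on $(X_t,X_t')$ bounds this by $\E[p_t\wedge p_t']$. Next, for $s=e^{-u}$, H\"older's inequality and restricted hypercontractivity give
\[
\E p_s^2\le\|\one_A\|_{1+s}\|P_u\one_A\|_{1+1/s}\le p^{\frac1{1+s}+\frac12}\le p\,e^{-L(1-s)/4}.
\]
The remaining claims follow from \eqref{eq:R} and Markov's inequality.
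\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

The pair $(\eta(B),\eta^t(B))$ is built from three independent Poisson variables. After centring and scaling, it converges in law to $(N,N_\rho)$ with $\rho=e^{-t}$. The assumption forces $(k-m)/\sqrt m\to-h$, so $R(A)\to\Phi_G(p)$ by dominated convergence. For every $k\ge1$ there is an $m$ with $\P(\eta\in A)=p$ exactly, and $m\to\infty$ with $k$. Hence $\Phi(p)\ge\Phi_G(p)$.

The $\rho$-derivative of $\P(N\le-h,N_\rho\le-h)$ is the joint density at $(h,h)$, namely $e^{-h^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Integrating by parts and substituting $z^2=(1-\rho)/(1+\rho)$, we obtain, as $h\to\infty$,
\[
\Phi_G(p)=p^2+\frac2\pi e^{-h^2/2}\int_0^1\frac{z^2e^{-h^2z^2/2}}{(1+z^2)^2}\,\dd z=\frac{2e^{-h^2/2}}{\sqrt{2\pi}\,h^3}\Big(1-\frac6{h^2}+\mathcal O(h^{-4})\Big).
\]
Also $p=\frac{e^{-h^2/2}}{\sqrt{2\pi}\,h}(1-h^{-2}+\mathcal O(h^{-4}))$. Therefore $p/\Phi_G(p)=\frac{h^2}2+\frac52+o(1)$ and $\frac{h^2}2=L-\frac12\log(4\pi L)+o(1)$. \qed

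\subsection{Two estimates in terms of the deficit}

Put $\ell_j=(6/5)^j$, $I_0=(0,\ell_1)$, and $I_j=[\ell_j,\ell_{j+1})$ for $j\ge1$. For a system with $L\in I_j$, $j\ge1$, define
\[
\alpha=\alpha_j=\frac3{2\ell_j},\qquad\Delta=\Delta^{\alpha_j},\qquad T=\log^2L,\qquad V=L\int_0^{T/L}\EQ\big(\Delta_0^{\alpha_j}-\Delta_t^{\alpha_j}\big)_+\,\dd t .
\]
Note that $3/2\le\alpha L\le9/5$. Fix a smooth function $\varphi$ on $[0,\infty)$ with $\varphi(\ell)=\ell^{-1}+\gamma(\ell)\ell^{-2}$ for $\ell\ge1$, and define the \emph{excess}
\[
\cE=\cR-\varphi(L).
\]
Our goal is to show that $\cE\le o(L^{-2})$, uniformly over systems.

\begin{lemma}\label{lem:pair}
If $L\ge C$ and $\Delta\le2L/3$, then
\[
L^2\cE\le\Delta-\gamma(L)-\frac32+\frac{3\Delta^2}L+C\Big(V+(1+\Delta)\frac{\log^4L}L\Big).
\]
\end{lemma}

\begin{proof}
Put $\epsilon=1/L$ and $\beta=3\epsilon/2\le\alpha$. Define a symmetric function $U\ge0$ on $[0,\infty)^2$, vanishing on the axes, by
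\[
U(u,w)=uw^\epsilon\Big(\frac2{1-\epsilon}+\frac{1-(u/w)^\beta}\beta\Big),\qquad0<u\le w .
\]
On the diagonal, both partial derivatives of this expression equal $u^\epsilon(1+\epsilon)/(1-\epsilon)$, so $U$ is $C^1$ on $(0,\infty)^2$. Differentiating again gives
\[
K(u,w):=-u\,\partial_u^2U(u,w)=\begin{cases}(1+\beta)\,u^\beta w^{-\epsilon/2},&u\le w,\\[2pt]\frac16wu^{\epsilon-1}\big(4+8\epsilon+(2+\epsilon)(w/u)^\beta\big),&u\ge w.\end{cases}
\]
The two expressions agree at $u=w$, and $u^{-\beta}K(u,w)$ is non-increasing in $u$. Thus
\[
K(vu,w)\ge v^\alpha K(u,w),\qquad0<v\le1 .
\]
Apply the computation \eqref{eq:dynkin} in each variable of $(1-t)U(Z_t,Z_t')$, use this inequality, and integrate. Since $U\ge0$, we obtain
\begin{equation}\label{eq:bellman}
\frac2{1-\epsilon}=U(1,1)\ge\int_0^{T/L}\E\big[U(Z_t,Z_t')+Z_tK(Z_t,Z_t')H_t^\alpha+Z_t'K(Z_t',Z_t)(H_t^\alpha)'\big]\,\dd t .
\end{equation}
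The integrand is non-negative, and is read as $0$ if $Z_tZ_t'=0$. We keep only its part on the event $\cG_t=\{|\log Z_t|\le5T,\ |\log Z_t'|\le5T\}$.

For $u\le w$ with $|\log u|,|\log w|\le5T$, Taylor expansion gives
\begin{align*}
U(u,w)/u&=2+\log w-\log u+\mathcal O(\epsilon T^2),\\
K(u,w)&=1+\tfrac\epsilon2(3+3\log u-\log w)+\mathcal O(\epsilon^2T^2),\\
wK(w,u)/u&=1+\tfrac\epsilon2(3+\log u+\log w)+\mathcal O(\epsilon^2T^2).
\end{align*}
The logarithms therefore cancel in the combination
\[
U(u,w)+uK(u,w)(L-\log u)+wK(w,u)(L-\log w)=u\big(2L+5+\mathcal O(\epsilon T^2)\big).
\]
Since $H_t^\alpha=L-\log Z_t-\Delta_t^\alpha$, on $\cG_t$ the integrand in \eqref{eq:bellman} is at least
\[
(Z_t\wedge Z_t')\Big(2L+5-C\epsilon T^2-(1+C\epsilon T)\big(\Delta_t^\alpha+(\Delta_t^\alpha)'\big)\Big).
\]
Moreover,
\[
\E[(Z_t\wedge Z_t')(\Delta_t^\alpha-\Delta);\cG_t]\le\EQ(\Delta_t^\alpha-\Delta)_+\le\EQ(\Delta-\Delta_t^\alpha)_+,
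\]
where the last step is the supermartingale property. Write $G=\int_0^{T/L}\E[Z_t\wedge Z_t';\cG_t]\,\dd t$. Inserting these bounds in \eqref{eq:bellman} and multiplying by $(1-\epsilon)/2$ yields
\[
G\,\big(L+\tfrac32-\Delta-C\epsilon T^2(1+\Delta)\big)\le1+2\epsilon V .
\]
For large $L$ the bracket is at least $L/4$. Hence
\begin{equation}\label{eq:G}
L^2G\le L+\Delta-\frac32+\frac{(\Delta-3/2)^2}{L+3/2-\Delta}+C\big(V+\epsilon T^2(1+\Delta)\big),
\end{equation}
and the fraction is at most $(3\Delta^2+7)/L$.

By Lemma \ref{lem:basic}(ii), $\E[Z_t\wedge Z_t';\cG_t^c]\le e^{-5T}+2e^{-5T}\E Z_t^2\le3e^{-T}$ for $t\le T/L$. We use the first bound of Lemma \ref{lem:basic}(iii) for $t\le T/L$, and the second for $t>T/L$, to get $\cR\le G+Ce^{-T/4}\le G+CL^{-3}$. Together with \eqref{eq:G}, this proves the lemma.
\end{proof}

We next describe how the excess evolves. Put $\chi=\varphi''-\varphi'$ and
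\[
\cD=p-\varphi(L)+\sum_i\lambda_i\int_0^1(1-y_i/v)_+\,\chi(L-\log v)\,\dd v .
\]
Both $|\cE|$ and $|\cD|$ are bounded by an absolute constant, since $|\chi(\ell)|\le C(1+\ell)^{-2}$ and $H^0\le L$. By \eqref{eq:R} and the Markov property, $(1-s)\EQ\cR_s=\int_s^1\EQ p_u\,\dd u$. The function $f(u)=u\varphi(-\log u)$ satisfies $uf''(u)=\chi(-\log u)$. So \eqref{eq:dynkin} gives $\frac{\dd}{\dd s}[(1-s)\EQ\cE_s]=-\EQ\cD_s$. It follows that, for $\vartheta\ge0$ and $s<1$,
\begin{equation}\label{eq:master}
\cE=(1-s)^{1+\vartheta}\,\EQ\cE_s+\int_0^s(1-u)^\vartheta\,\EQ[\vartheta\cE_u+\cD_u]\,\dd u .
\end{equation}

\begin{lemma}\label{lem:drift}
If $L\ge C$, then
\[
L^2\cD\le\gamma(L)+\frac32-\Delta+C\frac{\log L}L .
\]
\end{lemma}

\begin{proof}
As $\ell\to\infty$,
\[
\chi(\ell)=\ell^{-2}+\big(2\gamma(\ell)+\tfrac32\big)\ell^{-3}+\mathcal O(\ell^{-4}\log\ell),\qquad\chi'(\ell)\sim-2\ell^{-3},\qquad\chi''(\ell)=\mathcal O(\ell^{-4}).
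\]
Since $\alpha L\le9/5$, for large $L$ and all $w\ge0$ we have
\[
\chi(L+w)\le\chi(L)(1-\alpha w)+CL^{-4}w^2\le\chi(L)e^{-\alpha w}+CL^{-4}w^2 .
\]
On $(0,1)$, the function $v\mapsto(1-y/v)_+$ is non-decreasing and $\log^2v$ is decreasing. By Chebyshev's integral inequality, $\int_0^1(1-y/v)_+\log^2v\,\dd v\le2\Psi_0(y)$. The sum in the definition of $\cD$ is therefore at most
\[
\chi(L)H^\alpha+CL^{-4}H^0\le\chi(L)(L-\Delta)+CL^{-3}.
\]
To conclude, note that $L\chi(L)-\varphi(L)=(\gamma(L)+\frac32)L^{-2}+\mathcal O(L^{-3}\log L)$, that $\chi(L)\ge L^{-2}$ for large $L$, and that $\Delta\ge0$.
\end{proof}

\subsection{Summation over scales}

The term $V$ need not be small for a given system. The next lemma shows that it is small on average over the sections.

\begin{lemma}\label{lem:sum}
Let $\vartheta,b\in(0,1]$ and $a>b-\frac12$. Suppose that, for some constant $C_1$, every system with $L\ge C_1$ satisfies
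\[
L^2(\vartheta\cE+\cD)\le C_1\big(L^a+V\one\{\Delta\le C_1L^b\}\big).
\]
Then there is a constant $C$ such that, for every system and every $j\ge0$,
\[
\int_0^1(1-s)^\vartheta\,\EQ\big[(\vartheta\cE_s+\cD_s)_+;L_s\in I_j\big]\,\dd s\le C\ell_j^{a-2}\Big(1\wedge\frac{\ell_j}L\Big)^{1+\vartheta}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, $\Q(L_{1-t}\in I_j)\le e^{-Lt/8}$ for $t\ge8\ell_{j+1}/L$. Hence
\begin{equation}\label{eq:occ}
\int_0^1(1-s)^{q-1}\,\Q(L_s\in I_j)\,\dd s\le C\Big(1\wedge\frac{\ell_j}L\Big)^q,\qquad1\le q\le4 .
\end{equation}
With $q=1+\vartheta$, this handles the term $L_s^a$. It also handles any bounded range of $j$, because $\cE$ and $\cD$ are bounded. It remains to treat the term containing $V_s$ for large $j$.

Put $M=C_1\ell_{j+1}^b$, $W_s=\Delta_s^{\alpha_j}$ and $f(x)=1-e^{-x/M}$. For $x,x'\ge0$,
\[
f(x')\le f(x)+f'(x)(x'-x)-\frac{(x-x')_+^2}{2eM^2}\one\{x\le M\}.
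\]
Fix $t\le1/2$ and write $s'=s+(1-s)t$. Since $W$ is a supermartingale and $f'\ge0$,
\[
\EQ[(W_s-W_{s'})_+^2;W_s\le M]\le2eM^2\big(\EQ f(W_s)-\EQ f(W_{s'})\big).
\]
In the variable $-\log(1-s)$, the map $s\mapsto s'$ is a shift by $-\log(1-t)\le2t$. Since $0\le f\le1$, the integral of the right-hand side telescopes, and
\[
\int_0^1\EQ[(W_s-W_{s'})_+^2;W_s\le M]\,\frac{\dd s}{1-s}\le4eM^2t .
\]
Let $t_j=\ell_j^{-1}\log^2\ell_{j+1}$. On $\{L_s\in I_j\}$ we have $\Delta_s=W_s$, and the Markov property gives $V_s\le\ell_{j+1}\int_0^{t_j}\EQ[(W_s-W_{s'})_+\mid\cF_s]\,\dd t$. By the Cauchy--Schwarz inequality,
\[
\int_0^1\EQ[V_s^2;L_s\in I_j,\Delta_s\le M]\,\frac{\dd s}{1-s}\le CM^2\ell_j^2t_j^3\le C\ell_j^{2a}.
\]
A second application, using \eqref{eq:occ} with $q=2+2\vartheta$, gives
\[
\int_0^1(1-s)^\vartheta\,\EQ[V_s;L_s\in I_j,\Delta_s\le M]\,\dd s\le C\ell_j^a\Big(1\wedge\frac{\ell_j}L\Big)^{1+\vartheta}.\qedhere
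\]
\end{proof}

\begin{prop}\label{prop:bounded}
Every system satisfies $L^2\cE\le C$. Moreover, for $1\le\tau\le L$,
\begin{equation}\label{eq:end}
L^2\cE\le\tau^2\,\EQ\cE_{1-\tau/L}+C\tau^{-1/4}.
\end{equation}
\end{prop}

\begin{proof}
We improve the exponent in stages. For large $L$, Lemma \ref{lem:basic}(iii) gives $L^2\cE\le3L$. If $\Delta>2L/3$, then $\cE/5+\cD\le0$ by Lemma \ref{lem:drift}. Otherwise Lemma \ref{lem:pair} gives $L^2\cE\le4\Delta+CV$, so $L^2(\cE/5+\cD)\le C(\log L+V)$. Thus Lemma \ref{lem:sum} applies with $(\vartheta,b,a)=(\frac15,1,\frac35)$. Letting $s\to1$ in \eqref{eq:master} and summing over $j$ yields $L^2\cE\le CL^{4/5}$ for $L\ge1$.

Now suppose that $L^2\cE\le C_0L^b$ for all systems with $L\ge1$, where $0<b<1$, and let $L$ be large. If $\Delta>(C_0+1)L^b$, then $\cE+\cD\le0$ by Lemma \ref{lem:drift}. Otherwise, adding Lemmas \ref{lem:pair} and \ref{lem:drift} gives
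\[
L^2(\cE+\cD)\le C(L^{2b-1}+V).
\]
So Lemma \ref{lem:sum} applies with $\vartheta=1$ and any $a<1$ satisfying $a\ge2b-1$ and $a>b-\frac12$. Summing over $j$ in \eqref{eq:master} gives $L^2\cE\le CL^a$ if $a>0$, and $L^2\cE\le C$ if $a<0$. We apply this successively with
\[
(b,a)=(\tfrac45,\tfrac35),\qquad(\tfrac35,\tfrac15),\qquad(\tfrac15,-\tfrac14),
\]
and obtain the first claim.

For the second, use \eqref{eq:master} with $\vartheta=1$ and $s=1-\tau/L$. By the last application of Lemma \ref{lem:sum}, sections with $L_u\ge\tau/8$ contribute at most $CL^{-2}\tau^{-1/4}$ to the integral. By \eqref{eq:tail}, the others contribute at most $C\int_{\tau/L}^\infty te^{\tau/8-Lt/4}\dd t\le CL^{-2}\tau e^{-\tau/8}$.
\end{proof}

\subsection{Late sections of nearly extremal events}

To use \eqref{eq:end}, we show that the late sections of a nearly extremal system with small deficit resemble either void events or Gaussian half-spaces. We suppress the index of the sequences below.

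\begin{lemma}\label{lem:rigid}
Consider a sequence of systems with $L\to\infty$, $\Delta^0=o(L)$ and $L\cR\to1$. Along a subsequence,
\[
\limsup_{\tau\to\infty}\ \limsup_{L\to\infty}\ \tau^2\,\EQ\cE_{1-\tau/L}\le0 .
\]
\end{lemma}

\begin{proof}
Throughout, $\tau>0$ is fixed as $L\to\infty$, and $t=\tau/L$.

\medskip\noindent\emph{Step 1: approximation by a product.} Let
\[
Y_t=\prod_iy_i^{X_t(i)}e^{t\lambda_i(1-y_i)},\qquad0^0=1 .
\]
This is the density of the Poisson law with means $t\lambda_iy_i$ with respect to that with means $t\lambda_i$. The Mecke formula gives $\EQ X_t(i)=t\lambda_iy_i$, so $\EQ\log Y_t=tH^0$. By Lemma \ref{lem:basic}(ii), $\EQ\log(Z_t/Y_t)\le t\Delta^0\to0$. Pinsker's inequality yields
\begin{equation}\label{eq:pinsker}
\E|Z_t-Y_t|\to0 .
\end{equation}
Pass to a subsequence along which the probability measures $(H^0)^{-1}\sum_i\lambda_i\Psi_0(y_i)\delta_{y_i}$ on $[0,1]$ converge weakly, say to $\Pi$. Since $tH^0\to\tau$, for $0<\operatorname{Re}z<1$ we have
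\begin{equation}\label{eq:mellin}
\E Y_t^z\to\exp\Big(-\tau\int\frac{1-z+zy-y^z}{\Psi_0(y)}\,\Pi(\dd y)\Big).
\end{equation}
Here the integrand is continuous on $[0,1]$, with value $z(1-z)$ at $y=1$.

\medskip\noindent\emph{Step 2: $\Pi$ is $\delta_0$ or $\delta_1$.} Put $z=\frac12+\mathrm i\omega$, and let $\nu(\dd\omega)=\dd\omega/(2\pi|z|^2)$ be the Cauchy law of scale $1/2$. Its characteristic function gives $u\wedge w=\int u^zw^{\bar z}\,\nu(\dd\omega)$ for $u,w\ge0$. Define $\psi(y,\omega)=|1-y^z|^2/\Psi_0(y)$, so that $\psi(0,\omega)=1$ and, by continuity, $\psi(1,\omega)=2|z|^2$. By \eqref{eq:mellin},
\[
\E[Y_t\wedge Y_t']\to S(\tau):=\int\exp\Big(-\tau\int\psi(y,\omega)\,\Pi(\dd y)\Big)\nu(\dd\omega).
\]
For $y<1$, expanding two geometric series gives
\[
\int\frac{\nu(\dd\omega)}{\psi(y,\omega)}=\Psi_0(y)\sum_{j,k\ge0}y^j\wedge y^k=\frac{(1+y)\Psi_0(y)}{(1-y)^2}.
\]
This equals $1$ at $y=0$, and the integral also equals $1$ at $y=1$. For $0<y<1$ it is strictly less than $1$, because $\log(1/y)>2(1-y)/(1+y)$. By Jensen's inequality,
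\begin{equation}\label{eq:S}
\int_0^\infty S(\tau)\,\dd\tau=\int\frac{\nu(\dd\omega)}{\int\psi\,\dd\Pi}\le\iint\frac{\dd\nu\,\dd\Pi}\psi\le1 .
\end{equation}
Equality throughout requires that $\Pi$ be supported on $\{0,1\}$ and that $\psi(\cdot,\omega)$ be $\Pi$-almost surely constant for almost every $\omega$. It therefore requires $\Pi\in\{\delta_0,\delta_1\}$.

Let $\kappa(\tau)=\EQ p_{1-\tau/L}$ for $\tau\le L$, and $\kappa(\tau)=0$ otherwise. By Lemma \ref{lem:basic}(iii) and \eqref{eq:pinsker}, $\kappa(\tau)\le e^{-\tau/4}$ and $\limsup\kappa(\tau)\le S(\tau)$. So $\int(\kappa-S)_+\to0$. On the other hand, $\int\kappa=L\cR\to1$. Thus equality holds in \eqref{eq:S}, and $\kappa\to S$ in $L^1$. As $\kappa$ is non-increasing and $S$ is continuous, $\kappa(\tau)\to S(\tau)$ for every $\tau>0$.

For the remaining steps, let $B=A_{1-t}$ and $\xi=X_1-X_{1-t}$. Let $\mu$ be the Poisson law with mean $t\lambda$. We compute $R$ with respect to these rates, and regard $Y=Y_t$ as a function on $\N_0^n$. Under $\Q$, the conditional law of $\xi$ given $B$ is $\mu(\,\cdot\mid B)$. Its unconditional law is the $\Q$-law of $X_t$, which by \eqref{eq:pinsker} is within $o(1)$ of $Y\mu$ in total variation. We have just shown that
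\begin{equation}\label{eq:mass}
\EQ\,\mu(B)\to S(\tau).
\end{equation}

\medskip\noindent\emph{Step 3: the case $\Pi=\delta_0$.} Here $S(\tau)=e^{-\tau}$. Let $B^*$ be the void event that all coordinates with $y_i\le1/2$ vanish. Weak convergence to $\delta_0$ gives
\[
t\sum_{y_i\le1/2}\lambda_i\to\tau,\qquad t\sum_{y_i\le1/2}\lambda_iy_i\to0 .
\]
Hence $\mu(B^*)\to e^{-\tau}$ and $\EQ\,\mu(B\setminus B^*)\le\Q(\xi\notin B^*)\to0$. With \eqref{eq:mass}, this gives $\EQ\,\mu(B\triangle B^*)\to0$. By \eqref{eq:void}, \eqref{eq:cont} and bounded convergence,
\[
\EQ\cE_{1-t}\to\frac{1-e^{-\tau}}\tau-\varphi(\tau),
\]
which is negative for large $\tau$.

\medskip\noindent\emph{Step 4: the case $\Pi=\delta_1$.} For each $\sigma>0$, the variables $Y_{\sigma/L}$ have mean one, and $\E Y_{\sigma/L}^z\to e^{-\sigma z(1-z)}$ for $0<z<1$ by \eqref{eq:mellin}. They therefore converge in law to $\exp(\sqrt{2\sigma}N-\sigma)$. They are uniformly integrable, since the limit also has mean one.

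The process $Y$ is multiplicative over independent increments. So its values at two $\mu$-distributed configurations sharing a fraction $\rho$ of their intensity converge jointly to a log-normal pair, whose logarithms have correlation $\rho$. The limit has continuous marginals, so the distribution functions converge uniformly. For the sets $B_c=\{Y>c\}$, this gives
\begin{equation}\label{eq:half}
\sup_c\big|R(B_c)-\Phi_G(\mu(B_c))\big|\to0,
\end{equation}
where $\Phi_G(0)=0$ and $\Phi_G(1)=1$. The largest atom of $Y$ tends to zero, so we can choose $c=c(B)$ with $\mu(B_c)=\mu(B)+o(1)$, uniformly in $B$.

Let $\xi'$ have law $\mu$, independently of everything else. The approximation of the law of $\xi$, uniform integrability and continuity of the limit law give
\[
2\,\Q\big(Y(\xi)\le Y(\xi')\big)=2\,\E[Y_t;Y_t\le Y_t']+o(1)\to S(\tau).
\]
Now condition on $B$. Given $\xi'\in B$, the variables $\xi$ and $\xi'$ are exchangeable. Also, $Y(\xi)\le Y(\xi')$ whenever $\xi\in B\setminus B_c$ and $\xi'\in B_c\setminus B$. Thus
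\[
2\,\Q\big(Y(\xi)\le Y(\xi')\mid B\big)\ge\mu(B)+2\mu(B\setminus B_c)\,\mu(B_c\setminus B).
\]
By \eqref{eq:mass}, the expectation of the last product tends to zero. Its two factors differ by $o(1)$, so $\mu(B\triangle B_c)\to0$ in $\Q$-probability. By \eqref{eq:cont} and \eqref{eq:half}, $R(B)-\Phi_G(\mu(B))\to0$ in $\Q$-probability.

Fix $x>\tau/8$. The event $\{L_{1-t}<\tau/8\}$ has probability at most $e^{-\tau/8}$ by \eqref{eq:tail}. On $\{L_{1-t}>x\}$ we have $\cE_{1-t}\le Cx^{-2}$ by Proposition \ref{prop:bounded}. On the remaining event, $\mu(B)\ge e^{-x}$. Letting $L\to\infty$ and then $x\to\infty$, we obtain
\[
\limsup_{L\to\infty}\EQ\cE_{1-t}\le Ce^{-\tau/8}+\sup_{\ell\ge\tau/8}\big|e^\ell\Phi_G(e^{-\ell})-\varphi(\ell)\big| .
\]
By Proposition \ref{prop:example}, the right-hand side is $o(\tau^{-2})$ as $\tau\to\infty$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

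\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound on $\Phi$ is Proposition \ref{prop:example}. Since $1/\varphi(L)=\Lambda(p)+o(1)$, it remains to show that $\cE\le o(L^{-2})$ uniformly over systems. Suppose instead that $L\to\infty$ and $L^2\cE\ge\delta>0$ along some sequence. We first replace each system by a section with small deficit.

Let $L$ be large and $s\le L^{-1/2}$. By \eqref{eq:tail}, $\Q(L_s<L/8)\le e^{-L/9}$. On $\{L_s\ge L/8\}$, Proposition \ref{prop:bounded} and Lemma \ref{lem:drift} give
\[
\cE_s\le CL^{-2},\qquad\cD_s\le CL^{-2}\log L-\Delta_s/L_s^2 .
\]
Hence \eqref{eq:master} with $\vartheta=0$ implies that $\EQ\cE_s\ge\frac34\delta L^{-2}$ for all $s\le L^{-1/2}$, and that
\[
\int_0^{L^{-1/2}}\EQ[\Delta_s/L_s^2;L_s\ge L/8]\,\dd s\le CL^{-2}.
\]
Choose $s$ at which the integrand is at most $CL^{-3/2}$. Let $\Omega$ be the event that $L_s\ge L/8$ and $\Delta_s/L_s^2\le L^{-5/4}$. By Markov's inequality,
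\[
\EQ[\cE_s;\Omega^c]\le Ce^{-L/9}+CL^{-9/4}.
\]
So some outcome in $\Omega$ has $\cE_s\ge\frac12\delta L^{-2}$. For the corresponding section, Proposition \ref{prop:bounded} gives $L_s^2\le CL^2/\delta$. Therefore
\[
\Delta_s^0\le\Delta_s\le CL^{3/4}/\delta=o(L_s),\qquad\delta/128\le L_s^2\cE_s\le C .
\]

These sections form a new sequence of systems with $L\to\infty$, $\Delta^0=o(L)$, $L\cR\to1$ and $L^2\cE\ge\delta/128$. Apply \eqref{eq:end} along the subsequence given by Lemma \ref{lem:rigid}, and let $L\to\infty$ and then $\tau\to\infty$. This gives $\delta/128\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Apply Theorem \ref{thm:main} to each event $\{g(x,\cdot)=1\}$ and integrate over $x$. For the last assertion, fix a small $p$ and take $g(x,\eta)=\one\{\eta(\X)<k\}$, with $\lambda(\X)$ chosen so that $q(x)=p$. By Proposition \ref{prop:example}, the inequality with $+\delta$ fails for large $k$.
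\end{proof}

\end{document}
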